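# The sharp rate of learning a feedback linearizable system from one random-input experiment under worst-case output noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately one open-loop experiment with $N$ independent inputs pins down a discrete-time multi-input multi-output feedback linearizable system. The outputs carry arbitrary noise of a fixed, sufficiently small size. The system has no process noise and can be returned to rest from its bounded reachable set. Its linearization is invertible, indecomposable and stable on average. Among models with $s\ge2$ bounded derivatives that are consistent with the data, the worst error is almost surely $N^{-1/(\kappa+(n+m)/s)+o(1)}$. The error is measured uniformly on large compact subsets of the interior of the explored region, up to a change of coordinates close to the identity. Here $n$ and $m$ count states and inputs, and $\kappa$ is the order at which moments of the linearization stop decaying. One unstable periodic trajectory in the interior makes $\kappa$ finite. For $\kappa\le2$, independent noise with finite Fisher information allows no better exponent.

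## I. Introduction

In [1], [2], Alsalti, Lopez, Berberich, Allgöwer and Müller studied predictive control of feedback linearizable systems from one recorded trajectory with output noise bounded by $w^*$. Their guarantee is practical stability, with an ultimate bound that need not vanish for longer records. Later schemes, such as the kernel-based one in [3], also give practical stability. This agrees with worst-case identification, where an error of the order of the noise bound persists for linear and fading-memory model classes [4], [5]. See also [6] for a recent obstruction to exact identification under bounded process noise. Convergence rates, such as those for analytic systems in [7], are usually obtained by assuming that the noise is random.

This report determines what a long record with random inputs is worth when the noise is only bounded. Under Assumptions 1–4 below and for fixed, small $w^*$, the worst error of a consistent model, up to a change of coordinates, is

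$$N^{-\frac{1}{\kappa+(n+m)/s}+o(1)}. \tag{1}$$

This is Stone's rate for nonparametric regression [8], with the number $2$ replaced by a dynamical invariant $\kappa\in(0,\infty]$. For a smooth dictionary that represents the system exactly and satisfies an identifiability condition, the coefficient error is $N^{-1/\kappa+o(1)}$. The noise may depend on all past and future inputs. The experiment uses no resets, feedback or input design.

The mechanism is the growth of prediction errors that is bounded in [1, Lemma 1]. Random inputs occasionally amplify a model error by a large factor $R$, with probability about $R^{-\kappa}$. Bounded noise cannot hide the result.

Such tails go back to Kesten [9], and their role in the separation of trajectories of random systems goes back to Baxendale and Stroock [10]. The closest earlier work that we know concerns shadowing. Sauer, Grebogi and Yorke [11] derived a heuristic power law for the time during which a perturbed orbit can be shadowed. Tikhomirov [12] proved such a law for a scalar linear skew product with random errors. Hung [13] observed that failure of shadowing can make parameter estimates for chaotic maps unusually accurate. To prove (1), we must treat a deterministic mismatch, all models of an infinite-dimensional class at once, and the changes of coordinates that no experiment detects.

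## II. Notation

The maximum norm and its induced matrix norm are both written $|\cdot|$, and Lebesgue measure is written $\operatorname{vol}$. For an integer $s\ge2$, the norm $\|\cdot\|_{C^s}$ bounds all derivatives of order less than $s$ and the Lipschitz constants of those of order $s-1$. Its closed balls are compact for locally uniform $C^1$ convergence. This has the following consequence.

**(F)** If a compact set $E$ is the closure of an open set, then a $C^2$-bounded sequence that tends to zero uniformly on $E$ tends to zero in $C^1(E)$.

A *word* is a finite input sequence. For a map $g(x,u)$, the state reached from $x$ under the word $\omega$ is $g_\omega(x)$. For a diffeomorphism $H$, we set $g^H(x,u)=H^{-1}(g(H(x),u))$.

Positive constants $c,C$ may change from line to line. They do not depend on $N$ or on the individual model. A subscript on $\mathbb P_x$ or $\mathbb E_x$ gives the initial state.

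## III. Preliminaries

Consider a full-state feedback linearizable system with $m$ inputs, $m$ outputs and relative degrees $d_1,\dots,d_m$. Let $n=\sum_i d_i$ and $d=\max_i d_i$. As in [1], we take as state the vector $x_k$ of the outputs $y_{i,[k,k+d_i-1]}$, which is called $\Xi_k$ there. Then

$$x_{k+1}=f(x_k,u_k):=\mathcal Ax_k+\mathcal B\Phi(x_k,u_k),\qquad \Phi(0,0)=0, \tag{2}$$

with $(\mathcal A,\mathcal B)$ in block-Brunovsky form. The synthetic input $v_k=\Phi(x_k,u_k)$ has the entries $y_{i,k+d_i}$.

**Assumption 1.** The inputs are independent and identically distributed on a compact box $U$ with $0\in\operatorname{int}U$. Their density lies between two positive constants on $U$.

A word is *interior* if its inputs lie in $\operatorname{int}U$. Let $\mathcal R$ be the set of states reached from the origin by interior words, and let $X$ be its closure. Then $f(X,U)\subseteq X$. The experiment starts at a fixed $x_0\in X$.

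**Assumption 2.** The set $X$ is bounded, and each of its states can be steered to the origin by an interior word. For some $s\ge2$, $\|\Phi\|_{C^s}<\infty$. For $x$ near $X$, the map $\Phi(x,\cdot)$ is injective on $U$, and $\partial_u\Phi$ and $\partial_xf$ are invertible.

The global bound on $\Phi$ can be arranged by a cutoff away from $X\times U$.

Write $D_\omega(x)=\partial_xf_\omega(x)$, and write $D_T$ for this matrix along the first $T$ random inputs. A *loop* is an interior word $\omega$ with $f_\omega(0)=0$.

**Assumption 3.** The matrices $D_\omega(0)$ of the loops have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

This is automatic for $n=1$. In higher dimensions it excludes cascades and decoupled subsystems.

**Assumption 4.** For some $T$, $\sup_{x\in X}\mathbb E_x\log|D_T|<0$.

The numbers $a_T(p)=\sup_{x\in X}\mathbb E_x|D_T|^p$ are submultiplicative in $T$, so the following limit exists.

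**Definition 1.** The moment Lyapunov function and its threshold are

$$\Lambda(p)=\lim_{T\to\infty}\tfrac1T\log a_T(p),\qquad \kappa=\sup\{p>0:\Lambda(p)<0\}.$$

The function $\Lambda$ is finite and convex, with $\Lambda(0)=0$. Expanding $|D_T|^p$ at $p=0$ and using Assumption 4 gives $\kappa>0$. Hence $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(\kappa,\infty)$.

Feedback linearizability enters through a change of variables. For a fixed initial state, the map $(u_0,\dots,u_{\ell-1})\mapsto(v_0,\dots,v_{\ell-1})$ is injective and block triangular. Its Jacobian determinant is bounded above and away from zero in modulus. For $\ell\ge d$, the state $x_\ell$ consists of $n$ entries of the image. This gives a local steering property.

**(S)** Suppose that an interior word of length $\ell\ge d$ leads from $x\in X$ to $y$, and let $O$ be a neighborhood of that word. Then words in $O$ lead from every $x'$ near $x$ to every $y'$ near $y$. Moreover, $\mathbb P_{x'}(\text{word}\in O,\ x_\ell\in B)\ge c\operatorname{vol}B$ for all Borel sets $B$ near $y$.

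**Lemma 1.**

1. The set $\mathcal R$ is open. For compact $U'\subset\operatorname{int}U$, the set $K(U')=\{f_\omega(x):x\in X,\ \omega\in U'^d\}$ is a compact subset of $\mathcal R$ and is invariant under inputs in $U'$.
2. For $k\ge d$, the pair $(x_k,u_k)$ has a density bounded uniformly in $k$ and $x_0\in X$.
3. For compact $K\subset\mathcal R$, there are $\ell$, $c$ and a compact $U'\subset\operatorname{int}U$ such that words in $U'^\ell$ lead from every $x\in X$ to every point of $K$, and
$$\mathbb P_x(u_0,\dots,u_{\ell-1}\in U',\ x_\ell\in B)\ge c\operatorname{vol}B\qquad(B\subseteq K).$$

*Proof.* Words can be lengthened by resting at the origin, so (S) shows that $\mathcal R$ is open. By (S), a point of $K(U')$ can also be reached from a point of $\mathcal R$ close to the given $x\in X$. Invariance follows from $f(X,U)\subseteq X$.

Part 2 follows from the change of variables, applied to the preceding $d$ inputs.

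For part 3, connect $x$ to $y\in K$ through the origin. By (S) and compactness, the lengths can be bounded, and they can be made equal by resting at the origin. Apply (S) again and take a finite cover of $X\times K$. ∎

**Remark 1.** Suppose that a periodic trajectory in $\mathcal R$ with interior inputs has a multiplier of modulus greater than one. Take its period to be at least $d$. By (S), the experiment follows it closely for $j$ periods with probability at least $c^j$. Products of matrices close to its monodromy matrix grow exponentially on an invariant cone. Thus $\Lambda(p)\ge cp-C$, and $\kappa<\infty$.

## IV. Consistent models and their worst-case error

The record consists of $u_0,\dots,u_{N-1}$ and the measurements $\tilde y_{i,k}=y_{i,k}+w_{i,k}$ for $0\le k\le N+d_i-1$, where $|w_{i,k}|\le w^*$.

Fix $M>\|\Phi\|_{C^s}$, and let $\mathcal M=\{\Phi':\|\Phi'\|_{C^s}\le M\}$. We identify a model $\Phi'$ with its state map $f'=\mathcal Ax+\mathcal B\Phi'$. A model is *consistent* if, from some initial state, it reproduces the measurements within $w^*$.

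A sequence lies in the *$\rho$-tube* if it stays within distance $\rho$ of the true states $x_k$. Trajectories that are compared always have the same inputs. A model is consistent for some admissible noise sequence exactly when it belongs to

$$\Sigma_N=\{\Phi'\in\mathcal M:\ f'\text{ has a trajectory in the }2w^*\text{-tube on }[0,N]\}.$$

Indeed, necessity is the triangle inequality. For sufficiency, place the measurements midway between the two output sequences.

Replacing each output $y_i$ by $y_i+\zeta_i(y_i)$, with small $\zeta_i$, preserves the form (2) and cannot be distinguished from noise. We therefore measure errors up to a change of coordinates. For $0<r\le\frac12$ and compact $\mathcal Z\subset\mathcal R\times\operatorname{int}U$, define

$$\Delta(\Phi')=\inf_{\|H-\mathrm{id}\|_{C^1}\le r}\ \sup_{\mathcal Z}|f'^H-f|,\qquad \Delta_N=\sup_{\Phi'\in\Sigma_N}\Delta(\Phi'),\qquad \nu=\frac{n+m}{s}.$$

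**Remark 2.** If $\Delta(\Phi')<\delta$, then some $H$ satisfies $|f'_\omega(H(x))-H(f_\omega(x))|\le C_L\delta$ along all trajectories of length $L$ in $\mathcal Z$. Thus $\Delta_N$ bounds the part of the prediction error that is due to the offline record, in the coordinates of the model. Errors in the online estimate of the state are a separate matter.

The proof of (1) has four parts. Section V bounds the probability that state errors are amplified. Section VI constructs a mismatch that the record does not reveal. Section VII shows how the record falsifies wrong models. Section VIII combines these results.

## V. Amplification of state errors: Proof of lower and upper bounds

We first show that every initial state and every direction have the same moment growth.

**Lemma 2.** For $p>0$, let $b_T(p)=\inf_{x\in X,\,|\xi|=1}\mathbb E_x|D_T\xi|^p$. Then $T^{-1}\log b_T(p)\to\Lambda(p)$.

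*Proof.* The sequence $b_T$ is positive and supermultiplicative, and $b_T\le a_T$. So the limit exists and is at most $\Lambda(p)$. Put $G_T(y)=\mathbb E_y|D_T|^p$. We claim that for every compact $K\subset\mathcal R$ there are $L,c$ with

$$b_{T+L}\ge c\int_KG_T(y)\,dy\qquad\text{for all }T. \tag{3}$$

Fix $x\in X$, a unit vector $\xi$, and $y\in K$. By Assumption 3, there are interior words $\omega_1,\dots,\omega_n$ from $x$ to $y$, of lengths $\ell_i\ge d$, such that the vectors $D_{\omega_i}(x)\xi$ form a basis. Each word goes to the origin, follows a suitable loop, and continues to $y$. For small balls $B_i$ around these vectors and every matrix $Q$,

$$\sum_i\inf_{\zeta\in B_i}|Q\zeta|^p\ge c|Q|^p.$$

By (S) and the Markov property, there is a neighborhood $O$ of $y$ such that

$$\sum_i\mathbb E_{x'}|D_{T+\ell_i}\xi'|^p\ge c\int_OG_T$$

for all $(x',\xi')$ near $(x,\xi)$. Since $(\partial_xf)^{-1}$ is bounded, each $\ell_i$ can be replaced by a larger common $L$ at the cost of a constant. A finite cover of the triples $(x,\xi,y)$ proves (3).

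Conditioning on the first $d$ inputs and using Lemma 1 gives

$$a_{T+d}\le C\int_{K(U')}G_T+C\,\mathbb P(u_0\notin U')\,a_T,$$

with $C$ independent of $U'$. By the definition of $\Lambda$, we have $a_{T+d}\ge\frac12e^{d\Lambda(p)}a_T$ for infinitely many $T$. Choose $U'$ so large that the last term can be absorbed for these $T$. Then (3) yields $b_{T+L}\ge ca_T$ infinitely often. ∎

We now divide time into blocks of a fixed length $T$.

**Lemma 3.** Let $0<p<\kappa$ and $0<\mu\le\frac12$. There are $T$, $\theta>0$ and a compact $U'\subset\operatorname{int}U$ with the following properties. Put $\Gamma=|D_T|+\theta$, and let $\mathcal I$ be the event that the inputs of the block lie in $U'$. Then, for all $x\in X$,

$$\mathbb E_x\Gamma^p\le\tfrac12,\qquad \mathbb P_x(\Gamma\le\mu,\ \mathcal I)\ge\tfrac12. \tag{4}$$

If also $q>\kappa$ is given, we can require that, for all $x\in X$ and $|\xi|=1$,

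$$\mathbb E_x\big[(|D_T\xi|-\theta)_+^q\,\mathbf 1_{\mathcal I}\big]\ge2. \tag{5}$$

These inequalities persist when $U'$ is enlarged.

*Proof.* We have $a_T(p)\to0$ and, by Lemma 2, $b_T(q)\to\infty$. With Markov's inequality, this gives strict versions of (4) and (5) for large $T$, $\theta=0$ and $U'=U$. For fixed $T$ the matrices are bounded. So the inequalities survive a small increase of $\theta$ and a small reduction of $U'$. ∎

Starting from the origin, take many blocks with $\Gamma\le\frac12$ and then return by Lemma 1(3). This produces a loop $\pi$, fixed from now on, with

$$|D_\pi(0)|\le\tfrac14. \tag{6}$$

Call a map $g$ *$\rho$-tame* if the following holds along every block of every true trajectory in $X$. Whenever $B_k$ lies in the convex hull of $\{\partial_xg(x',u_k):|x'-x_k|\le\rho\}$, the product $B_{T-1}\cdots B_0$ is within $\theta$ of $D_T$. Given a bound on $\|g-f\|_{C^2}$, this holds once $\rho$ and $\|g-f\|_{C^1(X\times U)}$ are small.

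Suppose that two sequences lie in the $\rho$-tube during a block and satisfy the recursion of such a $g$ up to errors of size $e$. By the mean value theorem, their difference $\xi_k$ satisfies

$$|\xi_T-D_T\xi_0|\le\theta|\xi_0|+Ce,\qquad\text{and hence}\qquad |\xi_T|\le\Gamma|\xi_0|+Ce. \tag{7}$$

**Lemma 4.** Assume (5), and let $g$ be $\rho$-tame with $\rho\le1$. Consider two trajectories of $g$ whose initial states differ by at least $t\in(0,\frac12]$. With probability at least $ct^q$, one of them leaves the $\rho$-tube within $C\log(1/t)$ blocks, with all inputs up to that time in $U'$.

*Proof.* We may assume that both start in the tube. Let $Z_j$ be the $q$-th power of their distance after $j$ blocks if both have stayed in the tube and all inputs have been in $U'$. Otherwise let $Z_j=0$. Let $P_j$ be the probability that the first exit occurs in block $j+1$, with all inputs through that block in $U'$. By (5) and (7),

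$$2\,\mathbb EZ_j\le\mathbb EZ_{j+1}+CP_j.$$

Therefore $t^q\le Z_0\le2^{-J}(2\rho)^q+C\sum_{j<J}P_j$. Choose $J$ so that the first term on the right is at most $t^q/2$. ∎

## VI. Undetectable mismatch

The next theorem gives the lower bound in (1). It holds at every noise level.

**Theorem 1.** Let Assumptions 1–4 hold. There are $\bar r\in(0,\frac12]$ and a finite set $\mathcal Z_*\subset\mathcal R\times\operatorname{int}U$ with the following property. Let $r\le\bar r$, $\mathcal Z\supseteq\mathcal Z_*$, $w^*>0$ and $\alpha>1/(\kappa+\nu)$. Then there are deterministic models $\Phi_N\in\mathcal M$ such that, for large $N$:

1. $\Delta(\Phi_N)\ge cN^{-\alpha}$.
2. With probability at least $1-CN^{-c}$, the trajectory of $\Phi_N$ from $x_0$ lies in the $w^*$-tube on $[0,N]$.
3. Suppose that $\kappa\le2$ and that the $w_{i,k}$ are independent of each other and of the inputs. Suppose that they have a common density with finite Fisher information, that is, with square root in $W^{1,2}(\mathbb R)$. Then the total variation distance between the laws of the records of $\Phi$ and $\Phi_N$ tends to zero.

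*Proof.* Let $\pi'$ be the loop with synthetic inputs $v_0=\epsilon e_1$ and $v_1=\dots=v_d=0$, where $e_1$ is the first unit vector. Choose a small $\epsilon>0$ such that its first point $z_*=(0,u_*)$ is not visited by $\pi$. The loop $\pi'$ visits $z_*$ exactly once. Let $\mathcal Z_*$ consist of the points of both loops. By (6), choose $\bar r$ with $|D_\pi(x)|\le\frac13$ for $|x|\le\bar r$.

Take a smooth function $\psi$ supported in the unit ball with $\psi(0)=1$, and put

$$\Phi_N(z)=\Phi(z)+\delta\,\psi\Big(\frac{z-z_*}{h}\Big)e_1,\qquad \delta=N^{-\alpha},\qquad h=C_0\delta^{1/s}.$$

For large $C_0$ and $N$, this model belongs to $\mathcal M$. Its state map $f'$ tends to $f$ in $C^1$.

*Part 1.* Suppose that $|f'^H-f|\le e$ on $\mathcal Z_*$, and let $a=H(0)$. Then

$$|f'_\pi(a)-a|+|f'_{\pi'}(a)-a|\le Ce.$$

For large $N$, the map $f'_\pi$ fixes the origin and contracts the $\bar r$-ball by a factor $\frac12$. Hence $|a|\le Ce$, and so $|f'_{\pi'}(0)|\le Ce$. But $\pi'$ meets the perturbation exactly once, and the subsequent Jacobians are invertible. Thus $|f'_{\pi'}(0)|\ge c\delta$, which gives $e\ge c\delta$.

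*Part 2.* Choose $p<\kappa$ with $\alpha(p+\nu)>1$, and take blocks satisfying (4). Choose $\rho\le\min\{w^*,1\}$ such that $f'$ is $\rho$-tame for large $N$.

Let $E_j$ be the distance between the two trajectories after $j$ blocks. Fix $\rho'>0$ so small that $E_j\le\rho'$ keeps the next block in the $\rho$-tube for large $N$. Let $\sigma$ be the first $j$ with $E_j>\rho'$. Let $I_j$ indicate that the true trajectory meets the perturbation during block $j+1$, and let $\Gamma_j$ be the value of $\Gamma$ for that block. For $j<\sigma$, (7) gives

$$E_{j+1}^p\le(\Gamma_jE_j+C\delta I_j)^p\le\tfrac32\Gamma_j^pE_j^p+C\delta^pI_j.$$

Put $J=\lceil N/T\rceil$ and $Q=\mathbb E\sum_{j\le\min\{\sigma,J\}}E_j^p$. By (4) and Lemma 1(2),

$$Q\le\tfrac34Q+C\delta^p(1+Nh^{n+m}),\qquad\text{so}\qquad Q\le C(\delta^p+N\delta^{p+\nu})\le CN^{-c}. \tag{8}$$

Finally, $\mathbb P(\sigma\le J)\le Q/\rho'^p$.

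*Part 3.* Given the inputs, the squared Hellinger distance between the two records is at most $C$ times the sum of the squared output differences. Since $p<2$, on $\{\sigma>J\}$ this sum is at most $C\sum_{j\le J}(E_j^p+\delta^pI_j)$. By the estimates in (8), it tends to zero in probability. The conditional total variation distance is bounded by one, so its expectation tends to zero as well. ∎

By part 2, with probability tending to one, two different plants can produce the same record with admissible noise. The lower bound therefore does not depend on how the data are processed.

## VII. Falsification of wrong models

Throughout this section, $\kappa<\infty$. Fix block data $(T_0,\theta_0,U_0)$ from Lemma 3 for $p=\kappa/2$, $q=2\kappa$ and $\mu=\frac12$. Fix $\eta\in(0,\frac12]$ such that $f$ is $2\eta$-tame for these data and the closed $\eta$-neighborhood of $K(U_0)$ lies in $X$.

We first prove convergence without a rate. The construction of $H$ follows the classical uniqueness argument for minimal realizations [14], with Lemma 4 in place of observability.

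**Lemma 5.** For every $r'\in(0,\frac12]$ there is $\bar w>0$ such that the following holds almost surely for $w^*\le\bar w$. Each $g\in\Sigma_N$ admits a diffeomorphism $H$ with $\|H-\mathrm{id}\|_{C^1}\le r'$ and $\|H-\mathrm{id}\|_{C^s}\le C$, in such a way that

$$\sup_{g\in\Sigma_N}\|g^H-f\|_{C^1(X\times U)}\to0.$$

The threshold $\bar w$ depends on the model class only through its $C^2$ bound.

*Proof.* Let $\Sigma_*$ be the deterministic compact set of models that have a trajectory in the $2w^*$-tube along every interior word from the origin. By Lemma 1(3) and the conditional Borel–Cantelli lemma, almost surely every such true trajectory is a limit of segments of the record. Hence $\bigcap_N\Sigma_N\subseteq\Sigma_*$.

The sets $\Sigma_N$ are compact and decreasing. Their elements therefore approach $\Sigma_*$ uniformly, in $C^1$ on compact sets. It suffices to construct, for $g\in\Sigma_*$, a map $H$ with the stated bounds and $g^H=f$ on $X\times U$. An element of $\Sigma_N$ then uses the map of a nearest element of $\Sigma_*$.

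Comparing single steps gives $|g-f|\le Cw^*$ on $X\times U$. By (F), $g$ is $C^1$-close to $f$ there when $w^*$ is small. Thus $g$ is $2w^*$-tame. By (6), $g_\pi$ contracts a fixed ball around the origin to a fixed point $a$.

Apply the definition of $\Sigma_*$ to $j$ copies of $\pi$ followed by an interior word $\omega$, and let $j\to\infty$. This shows that the trajectory of $g$ from $a$ stays in the $2w^*$-tube under every interior word.

If $f_\omega(0)=f_{\omega'}(0)$, then $g_\omega(a)=g_{\omega'}(a)$. Otherwise Lemma 4 would give a common continuation that drives one of these states out of the tube. Hence

$$H(f_\omega(0)):=g_\omega(a)$$

is well defined on $\mathcal R$. It satisfies $|H-\mathrm{id}|\le2w^*$ and $g(H(x),u)=H(f(x,u))$ for interior inputs.

It remains to extend $H$. States near the origin are reached by words of length $d$ that are $C^s$ functions of the target. So $H$ is bounded in $C^s$ on a ball around the origin. Cover $X$ by finitely many small open sets, each sent into that ball by a fixed interior word $\omega_i$.

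On the $i$-th set, consider $g_{\omega_i}^{-1}\circ H\circ f_{\omega_i}$, with the local inverse. The $C^2$ bound and the inverse function theorem make this map well defined, uniformly in $g$. It is bounded in $C^s$ and agrees with $H$ at points of $\mathcal R$. A partition of unity therefore extends $H$ to a fixed neighborhood of $X$.

By (F), $\|H-\mathrm{id}\|_{C^1(X)}=o(1)$ as $w^*\to0$. Cutting off $H-\mathrm{id}$ at distance $\varrho$ from $X$ gives a global $C^1$ norm of at most $C\varrho+o(1)/\varrho$. Choose first $\varrho$ and then $\bar w$ small. The identity $g^H=f$ extends to $X\times U$ by continuity. ∎

The sharp exponent requires thin tubes, while the noise bound is fixed. The next lemma passes between the two scales at a constant cost in probability.

**Lemma 6.** For $\rho,M_1>0$ there are $L,c,\tau>0$ with the following property. Let $x,x'\in X$ with $|x'-x|\ge\rho$. Each statement below holds on an event of $\mathbb P_x$-probability at least $c$, determined by the first $L$ inputs. It holds there for all $M_1$-Lipschitz maps $g$ with $|g-f|\le\tau$ on $X\times U$.

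1. We have $x_L\in K(U_0)$, and every trajectory of $g$ in the $\eta$-tube on $[0,L]$ ends within $\rho$ of $x_L$. (This statement does not involve $x'$.)
2. No trajectory of $g$ that starts within $\tau$ of $x'$ stays in the $\eta$-tube on $[0,L]$.

*Proof.* For part 1, take $d$ inputs in $U_0$, followed by $j$ blocks with inputs in $U_0$ and $\Gamma\le\frac12$. From time $d$ on, the $\eta$-tube lies in $X$. By (7) for $f$, the final distance is at most $2^{-j}\eta+C\tau$.

For part 2, apply Lemma 4 to $f$ and the states $x,x'$. With probability at least $c$, the trajectory of $f$ from $x'$ leaves the $2\eta$-tube in bounded time. It remains in $X$, so the trajectories of $g$ in question stay within $C\tau$ of it. Choose $j$ large and then $\tau$ small. ∎

A deterministic sequence $(\mathcal F_N)$ of sets of maps is called *regular* if the differences $g-f$ are uniformly bounded in $C^s$ and

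$$\tau_N:=\sup_{g\in\mathcal F_N}\|g-f\|_{C^1(X\times U)}\to0.$$

These maps need not have the form (2). The following lemma is the main step. Its union bound is the usual one for consistent hypotheses [15].

**Lemma 7.** Let $0<p<\kappa<q$, $\beta>q/p$ and $\epsilon>0$. For every compact $\mathcal Z'\subset\mathcal R\times\operatorname{int}U$ there is a compact $\mathcal Z''\subset\mathcal R\times\operatorname{int}U$ with the following property.

Let $(\mathcal F_N)$ be regular, and let $t$ be a fixed negative power of $N$. Call two elements of $\mathcal F_N$ *neighbors* if they differ by at most $t^\beta$ on $\mathcal Z''$. Suppose that each element has a neighbor in a deterministic subset of $\mathcal F_N$ with at most $e^{\mathcal E_N}$ elements.

Then, almost surely for large $N$, each $g\in\mathcal F_N$ with a trajectory in the $\eta$-tube on $[0,N]$ admits a diffeomorphism $H$ with $\|H-\mathrm{id}\|_{C^s}\le C$, $\|H-\mathrm{id}\|_{C^1}\le C\tau_N$ and

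$$\operatorname{vol}\{z\in\mathcal Z':|g^H(z)-f(z)|>Ct\}\le C\,\frac{(\mathcal E_N+\log N)\log N}{N\,t^{q+\epsilon}}. \tag{9}$$

The constant $C$ is deterministic.

*Proof.* We may replace $\mathcal F_N$ by its compact closure. We call the given finite subset the *net* and take $N$ large throughout.

*Step 1: Choice of the sets.* Let $K'\subset\mathcal R$ be compact and contain $x$ and $f(x,u)$ for all $(x,u)\in\mathcal Z'$.

Every point of $K'$ is the end of a $d$-step trajectory in $\mathcal R\times\operatorname{int}U$. Nearby trajectories are parametrized by their initial state and their synthetic inputs. Split these coordinates as $(y,\lambda)$, where $y$ is the final state and $\lambda$ contains all the others, including the initial state. Choose finitely many small product neighborhoods $O_i\times Y_i$ such that the $O_i$ cover $K'$. All their trajectories lie in a compact set $K''\times U'\subset\mathcal R\times\operatorname{int}U$, with $K''\supseteq K'$.

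Take block data from Lemma 3 for $p$, $q$ and $\mu=\min\{\frac12,2^{-\beta/\epsilon}\}$. Apply Lemma 1(3) to $K''$, and let $\ell$ be the resulting length. Enlarge $U'$ to contain the input sets from these two lemmas, the set $U_0$, and the inputs occurring in $\mathcal Z'$.

Put $K=K(U')$. Let $K^+\subset\mathcal R$ be a compact neighborhood of $K\cup K''$, and set $\mathcal Z''=K^+\times U'$. These choices do not depend on $(\mathcal F_N)$.

Now let $M_1\ge1$ be a common Lipschitz constant of the maps in $\mathcal F_N$. Choose $\rho\in(0,\frac12]$ such that these maps are $2\rho$-tame and the $2M_1\rho$-neighborhood of $K$ lies in $K^+$. Fix $q/p<\beta_1<\beta_2<\beta$ and an element $g$ of the net.

*Step 2: Two distant model states cannot both be safe.* Let $x\in K$ and $|x'-x|\le\rho$. Say that a word *rejects* $(x,x')$ if no neighbor of $g$ has a trajectory that starts within $t^{\beta_2}$ of $x'$ and stays in the $\eta$-tube of the true trajectory from $x$. Let $\Pi(x,x')$ be the probability of rejection by a random word of length $W_1=\lceil C\log N\rceil$. We claim that

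$$|x'-x''|\ge t\quad\Longrightarrow\quad\Pi(x,x')+\Pi(x,x'')\ge c_1t^q. \tag{10}$$

Run $g$ from $x'$ and $x''$, and let $\sigma$ be the first time at which one of the two trajectories leaves the $\rho$-tube. By Lemma 4, with probability at least $ct^q$, this happens within $J=O(\log N)$ blocks and all earlier inputs lie in $U'$.

By (4) and Markov's inequality, the probability that some product of consecutive $\Gamma_j$ among these blocks exceeds $t^{-\beta_1}$ is at most $Jt^{p\beta_1}=o(t^q)$. We may therefore also require that no such product over blocks completed by time $\sigma$ exceeds $t^{-\beta_1}$. The resulting event is determined at time $\sigma$ and still has probability at least $ct^q$.

On this event, suppose that the trajectory from $x'$ exits at time $\sigma$. By (7) and induction, any trajectory of a neighbor that starts within $t^{\beta_2}$ of $x'$ stays within

$$CJt^{\beta_2-\beta_1}=o(1)$$

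of it up to time $\sigma$. The state of $g$ at time $\sigma$ lies in $K^+\subset X$ and is more than $\rho$ away from $x_\sigma$. Lemma 6(2) now gives rejection with conditional probability at least $c$. This proves (10).

By compactness, rejection is an open condition on $(x,x')$ and the word. Thus $\Pi$ is lower semicontinuous.

*Step 3: Decisive windows.* Divide the record into windows of length $W=O(\log N)$. Each window consists of the $L$ steps of Lemma 6(1), then $J_1=\lceil\beta\log t/\log\mu\rceil$ blocks, then $\ell+1$ steps, and finally $W_1$ steps. We use Lemma 6(1) with a radius so small that trajectories starting within it stay in the $\rho$-tube for one block.

Let $\mathcal S$ be the event that the first phase succeeds and that all $J_1$ blocks have $\Gamma\le\mu$ and inputs in $U'$. From every initial state,

$$\mathbb P(\mathcal S)\ge c\,2^{-J_1}\ge ct^\epsilon.$$

Start a trajectory $x'_k$ of $g$ at the true state at the beginning of the second phase. For a time $k$ in the third phase, endpoints included, let $\mathcal S_k$ be the event that $\mathcal S$ holds and the inputs of the third phase before $k$ lie in $U'$.

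On $\mathcal S_k$, estimate (7) gives $|x'_k-x_k|\le C_1\tau_N$. It also shows that every trajectory of a neighbor lying in the $\eta$-tube throughout the window is within $C(\mu^{J_1}+t^\beta)\le t^{\beta_2}$ of $x'_k$.

Call the window *decisive* for $g$ if no neighbor has such a trajectory. By the Markov property,

$$\mathbb P(\text{decisive})\ge\mathbb E\big[\Pi(x_k,x'_k)\mathbf 1_{\mathcal S_k}\big]. \tag{11}$$

Put $P_N=2W(\mathcal E_N+2\log N)/N$. Suppose that a window is decisive for $g$ with probability at least $P_N$ from every initial state. Then the probability that the record has no decisive window for $g$ is at most $e^{-\mathcal E_N}N^{-2}$.

Sum over the net and apply the Borel–Cantelli lemma. Almost surely for large $N$, every map in the statement has a neighbor $g$ in the net for which $\mathbb P(\text{decisive})<P_N$ from some initial state. Fix this $g$ and this initial state, and put $V=P_Nt^{-q-\epsilon}$.

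*Step 4: An approximate change of coordinates.* The set

$$\{(x,x'):x\in K,\ |x'-x|\le C_1\tau_N,\ \Pi(x,x')\le c_1t^q/3\}$$

is compact. By (10), its fibers over $x$ have diameter at most $t$. Let $\varphi(x)$ be the lexicographically first point of the fiber, and put $\varphi(x)=x$ if the fiber is empty. This is a Borel map. By (11),

$$\mathbb P\big(\mathcal S_k,\ |x'_k-\varphi(x_k)|>t\ \big|\ \mathcal S\big)\le CV.$$

Apply this after $\ell$ and after $\ell+1$ steps of the third phase. Together with Lemma 1(3), it shows that

$$B=\{(x,u)\in K''\times U':|g(\varphi(x),u)-\varphi(f(x,u))|>(M_1+1)t\}$$

has volume at most $CV$.

*Step 5: Smoothing.* In the coordinates of Step 1, each pair $(x_k,v_k)$ along a trajectory is a subset of the coordinates $(y,\lambda)$. Hence the parameters in $O_i\times Y_i$ whose trajectories meet $B$ have volume at most $CV$. By Fubini's theorem, there is $\lambda_i\in Y_i$ for which the corresponding set of $y\in O_i$ has volume at most $CV$.

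Let $a_i$ be the initial state determined by $\lambda_i$, and let $\omega_i(y)$ be the corresponding word. Define

$$H_i(y)=g_{\omega_i(y)}(\varphi(a_i)),\qquad y\in O_i.$$

These maps are bounded in $C^s$. Since $f_{\omega_i(y)}(a_i)=y$, they satisfy $\|H_i-\mathrm{id}\|_{C^1}\le C\tau_N$. Whenever the trajectory avoids $B$, we have $|H_i(y)-\varphi(y)|\le Ct$.

Take smooth functions $\chi_i\ge0$, compactly supported in $O_i$, with sum one on $K'$. Put $H=\mathrm{id}+\sum_i\chi_i(H_i-\mathrm{id})$. Then $H$ has the stated bounds, and $|H-\varphi|\le Ct$ on $K'$ outside a set of volume $CV$. The preimage of that set under $f$ in $\mathcal Z'$ also has volume at most $CV$, because $f(x,u)$ is a subset of the coordinates $(x,v)$. Therefore

$$|g(H(x),u)-H(f(x,u))|\le Ct$$

on $\mathcal Z'$ outside a set of volume $CV$. The same holds for every neighbor of $g$, since $(H(x),u)\in\mathcal Z''$ and $t^\beta\le t$. Applying $H^{-1}$ gives (9). ∎

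## VIII. Rate of convergence

One application of Lemma 7 makes the error small outside a set of small volume. Models with this property can be covered by far fewer functions than the original class. We can therefore apply the lemma again to the same record, and finitely many repetitions remove the exceptional set.

**Theorem 2.** Let Assumptions 1–4 hold, and let $\bar r$ and $\mathcal Z_*$ be as in Theorem 1. For every $r\in(0,\bar r]$ there is $\bar w>0$ with the following property. For every fixed $w^*\in(0,\bar w]$ and every compact $\mathcal Z$ with $\mathcal Z_*\subseteq\mathcal Z\subset\mathcal R\times\operatorname{int}U$, almost surely

$$\lim_{N\to\infty}\frac{\log\Delta_N}{\log N}=-\frac{1}{\kappa+(n+m)/s}.$$

The right-hand side is zero when $\kappa=\infty$. The threshold $\bar w$ depends on the model class only through its $C^2$ bound.

*Proof.* *Lower bound.* Let $\alpha>1/(\kappa+\nu)$. Apply Theorem 1 for $N=2^j$ and use the Borel–Cantelli lemma. Since $\Delta_N$ is nonincreasing, almost surely $\Delta_N\ge cN^{-\alpha}$ for all large $N$. As $\Delta_N\le2M$, this also completes the case $\kappa=\infty$.

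*Parameters for the upper bound.* Let $\kappa<\infty$ and $0<\alpha<1/(\kappa+\nu)$. Put $\gamma=(1-\alpha(\kappa+\nu))/3$, and fix an integer $J>1/\gamma$. Choose $p,q,\beta,\epsilon$ as in Lemma 7, with

$$\alpha(q+\epsilon+\nu)\le1-2\gamma.$$

We can take $\beta$ arbitrarily close to one without changing $J$. Define

$$t_j=N^{-\alpha\beta^{-2j}},\qquad S_0=N,\qquad S_j=(S_{j-1}+1)N^{-\gamma}.$$

Then $S_J<1$ for large $N$, and $t_{j-1}=o(t_j^\beta)$.

Choose compact sets backwards, starting with $\mathcal Z_J=\mathcal Z$. Given $\mathcal Z_j$, take a compact neighborhood $\mathcal Z'_j$ of it in $\mathcal R\times\operatorname{int}U$. Let $\mathcal Z_{j-1}$ be the set that Lemma 7 assigns to $\mathcal Z'_j$.

*The induction.* Apply Lemma 5 with $r'=\min\{r/2,\eta/4\}$, and require also $\bar w\le\eta/8$. After this change of coordinates, every element of $\Sigma_N$ has a trajectory in the $\eta/2$-tube. By Egorov's theorem, outside an event of arbitrarily small probability, the convergence in Lemma 5 is bounded by a deterministic sequence $\tau_N\to0$. We work outside that event.

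For constants $C_j$, let $\mathcal F_N^j$ be the set of all maps $g$ such that

- $\|g-f\|_{C^s}\le C_j$ and $\|g-f\|_{C^1(X\times U)}\le C_j\tau_N$;
- $|g-f|\le C_jt_j$ on $\mathcal Z_j$, except on at most $S_j$ cubes of the grid of side $t_j^{1/s}$.

Each of these sequences is regular. We show that, for suitable $C_j$ and almost surely for large $N$, every element of $\Sigma_N$ can be transformed into an element of $\mathcal F_N^j$. Each further change of coordinates will be $O(\tau_N)$-close to the identity in $C^1$. The transformed maps thus keep a trajectory in the $\eta$-tube.

For $j=0$ the claim holds because only $O(t_0^{-\nu})=o(N)$ cubes meet $\mathcal Z_0$.

Assume it for $j-1$. Describe an element of $\mathcal F_N^{j-1}$ by listing its exceptional cubes and, on each of them, the Taylor coefficients of $g-f$ of order less than $s$, rounded to accuracy $t_{j-1}$. Two elements with the same description differ by at most $Ct_{j-1}\le t_j^\beta$ on $\mathcal Z_{j-1}$. So Lemma 7 applies with $t=t_j$ and

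$$\mathcal E_N=C(S_{j-1}+1)\log N.$$

After the resulting change of coordinates, $|g-f|\le Ct_j$ on $\mathcal Z'_j$ outside a set of volume

$$V_j\le C(S_{j-1}+1)(\log N)^2N^{-1}t_j^{-q-\epsilon}.$$

For large $N$, every cube of side $t_j^{1/s}$ that meets $\mathcal Z_j$ lies in $\mathcal Z'_j$. On such a cube, $g-f$ is within $Ct_j$ of a polynomial of degree less than $s$. By the multivariate Remez inequality [16], the maximum of such a polynomial on a cube is at most $C(s,n+m)$ times its supremum on any subset of at least half the volume.

Hence $|g-f|\le Ct_j$ on the whole cube, unless the exceptional set occupies at least half of it. The number of cubes for which this happens is at most

$$2V_jt_j^{-\nu}\le C(S_{j-1}+1)(\log N)^2N^{-2\gamma}\le S_j.$$

This completes the induction.

*Conclusion.* Since $S_J<1$, no exceptional cube remains. For large $N$, the composite change of coordinates is within $r$ of the identity in $C^1$. Thus

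$$\Delta_N\le C_JN^{-\alpha\beta^{-2J}}.$$

Let the probability excluded by Egorov's theorem tend to zero. Then let $\beta\downarrow1$ and $\alpha\uparrow1/(\kappa+\nu)$ along sequences. ∎

Any rule that selects a consistent model attains the upper bound, without knowledge of $\kappa$. With an exact dictionary of basis functions, the term $(n+m)/s$ disappears, and the dictionary may also fix the coordinates.

**Corollary 1.** Let Assumptions 1–4 hold, and let $\Phi=\mathcal G\Psi$ for a $C^\infty$ dictionary $\Psi$. Let the models be $G'\Psi$, with $G'$ in a compact neighborhood of $\mathcal G$. Suppose that no matrix $G\ne0$ and function $\zeta:\mathcal R\to\mathbb R^n$ satisfy

$$\zeta(f(x,u))-\partial_xf(x,u)\zeta(x)=\mathcal BG\Psi(x,u)\quad\text{on }\mathcal R\times\operatorname{int}U. \tag{12}$$

Then, for every sufficiently small fixed $w^*>0$, the largest value of $|G'-\mathcal G|$ over all admissible noise sequences and consistent models is almost surely $N^{-1/\kappa+o(1)}$.

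*Proof.* For the lower bound, perturb $\mathcal G$ by $\delta=N^{-\alpha}$ with $\alpha>1/\kappa$. Repeat part 2 of the proof of Theorem 1 with $I_j=1$ and $1/\alpha<p<\kappa$. The bound in (8) becomes $CN\delta^p\le CN^{-c}$, and the dyadic argument applies as before.

For the upper bound we may assume $\kappa<\infty$. Consider the maps $(G',a)\mapsto f'_\omega(a)-a$, where $\omega$ ranges over the loops. Suppose that all their derivatives at $(\mathcal G,0)$ annihilate $(G,\xi)$.

Transport $\xi$ from the origin to $x\in\mathcal R$ by the linearized equation with forcing $\mathcal BG\Psi$. The result does not depend on the path. Indeed, two paths can be closed by the same return word, whose Jacobian is invertible. This defines a solution of (12). Hence $G=0$, and then $\xi=0$ by (6).

Finitely many loops therefore give a map with injective derivative. Let $\mathcal Z$ contain their points, take $r$ small, and put $a=H(0)$. It follows that

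$$|G'-\mathcal G|\le C\Delta(G'\Psi)$$

for $G'$ near $\mathcal G$. The hypothesis with $\zeta=0$ makes the basis functions linearly independent on $X\times U$. By the first part of the proof of Lemma 5, all consistent $G'$ are thus eventually within $Cw^*$ of $\mathcal G$.

Finally, after a cutoff, this compact model class is bounded in $C^s$ for every $s$. The proof of the upper bound in Theorem 2 applies to it for every $s$, with the same $\bar w$. Let $s\to\infty$. ∎

**Example 1.** Consider

$$y_{k+1}=ay_k+b\sin y_k+u_k,\qquad 0<b<a<1,$$

with $u_k$ uniform on $[-\pi,\pi]$. The reachable set is bounded. The input $-b\sin y_k$ brings the state close to zero, and one further step reaches zero.

For $k\ge1$, the variables $y_k$ are independent and uniform modulo $2\pi$. Hence

$$\Lambda(p)=\log\frac1{2\pi}\int_0^{2\pi}(a+b\cos\vartheta)^p\,d\vartheta,\qquad\Lambda(1)=\log a<0,$$

and Assumptions 1–4 hold.

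Take the dictionary $(y,\sin y,u)$. Varying $u$ in (12) shows that $\zeta$ is affine. Comparing the coefficients of $y\cos y$ and $\cos y$ then gives $\zeta=0$, and so $G=0$. Corollary 1 gives three regimes for the worst-case coefficient error at a small fixed noise level.

| Parameters | Threshold | Coefficient error |
|---|---|---|
| $a+b\le1$ | $\kappa=\infty$ | no polynomial decay |
| $a+b>1$ and $a^2+b^2/2\le1$ | $2\le\kappa<\infty$ | $N^{-1/\kappa+o(1)}$ |
| $a^2+b^2/2>1$ | $1<\kappa<2$ | $N^{-1/\kappa+o(1)}$, faster than $N^{-1/2}$ |

**Remark 3.** Theorem 2 determines the exponent but not the subpolynomial factor, and it gives no efficient algorithm for finding a consistent model. Process noise and records collected under noisy feedback are not covered.
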